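\documentclass{article}
\usepackage{geometry,amsmath,amssymb,amsthm,enumerate}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\Z}{\mathbb{Z}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\dist}{\operatorname{dist}}

\begin{document}

\title{Optimal estimation of spectral quantiles without a spectral density}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine, up to logarithmic factors, how accurately the spectral distribution function of a stationary Gaussian process and its quantiles can be estimated from one path. No spectral density is required. We assume only a polynomial lower bound on the mass of small arcs around the support, and H\"older continuity of the Green function of the support. The rate is the $\ell^2$ norm of the spectral masses between consecutive $n$-quantiles of the equilibrium measure of the support. One estimator, which knows neither the support nor the constants in the assumptions, attains this rate at every such spectrum, and a matching local lower bound holds at each of them. For every $\epsilon>0$ there is a process for which estimators based on the raw or smoothed periodogram have error at least $n^{-\epsilon}$, while the new estimator has error $n^{-1/2}$ up to logarithms.
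\end{abstract}

\section{Introduction}

Every stationary process with finite variance has a spectral distribution function, whether or not it has a spectral density. Liu \cite{liu} proposed to describe and to test the dependence structure through the quantiles of this function, and estimated them by applying the check function to the raw or smoothed periodogram. These quantiles are defined for every spectrum. It is therefore natural to ask how well they can be estimated when there is no density, and whether the periodogram is then the right tool.

For spectra with a density the theory is classical. The integrated periodogram was studied by Grenander and Rosenblatt \cite{gr} and Ibragimov \cite{ibr}, and efficient estimation of spectral functionals by Hasminskii and Ibragimov \cite{hi}. See \cite{gt} for a survey including long memory, and \cite{tsang} for a recent treatment of efficiency. For degenerate or singular spectra, orthogonal polynomials and capacity are known to govern two \emph{linear} problems in which the spectrum is \emph{given}: prediction \cite{ros,bgt,bks} and best linear estimation of the mean \cite{gin}. We know of no optimal rate for estimating a singular continuous spectrum itself.

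In this paper we find that rate. The periodogram separates frequencies whose distance is of order $1/n$ in Lebesgue measure. We show that the data separate frequencies whose distance is of order $1/n$ in the \emph{equilibrium measure of the support}. The two scales agree when the support is the whole circle. On a Cantor set they differ by a power of $n$, and even the variance of the process can then be estimated polynomially faster than by the sample variance.

The main difficulty is that the support is unknown. Its relevant features are nearly as numerous as the observations, so filters fitted to the data may produce a bias far above $n^{-1/2}$. Sample splitting gives no independence, since a process with singular spectrum is determined by its past. We avoid the bias by a random walk on the \emph{phases} of the process. Its steps depend on the data, but it preserves every stationary Gaussian law. We bound the variance by comparison with a walk that knows the support, and we show that the walk can be simulated from the finite record.

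Several known ideas enter. Phase randomization is used for surrogate data \cite{theiler}, and our acceptance rule is of Metropolis type \cite{met}. The variance comparison follows \cite{peskun,kv}. To estimate the Green function we use Capon's formula \cite{capon}, with the covariance matrix replaced by a Toeplitz matrix of raw observations, and we analyze it by Wegner's averaging argument \cite{wegner}. The link between Christoffel and Green functions is classical \cite{st}.

The following notation is used. $\T=\mathbb{R}/2\pi\Z$, and distances between frequencies are circular. $\cT_d$ is the space of trigonometric polynomials of degree at most $d$, which are also evaluated at complex frequencies $\zeta$. For functions, $\|\cdot\|$ is the norm of $L^2(F)$, where $F$ is the spectral measure; for matrices it is the operator norm. The letters $c,C$ denote positive constants depending only on the constant $A$ of Assumption \ref{asp}.

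\section{Preliminaries}

Let $\{Y_t;\,t\in\Z\}$ be a real, zero mean, stationary Gaussian process with autocovariances $\gamma(h)=\int_\T e^{ih\omega}F(d\omega)$ and $\gamma(0)>0$. We observe $Y_{-N},\dots,Y_N$ and put $n=2N+1$. Since $F$ is symmetric, we use the one-sided distribution function and its quantiles,
\[
\Phi(\theta)=F([-\theta,\theta])\quad(0\le\theta\le\pi),\qquad
\lambda_p=\inf\{\theta\in[0,\pi];\ \Phi(\theta)\ge p\,\Phi(\pi)\},
\]
with $\inf\emptyset=\pi$.

A \emph{filter} is a function $f\in L^2(F)$ with $f(-\omega)=\overline{f(\omega)}$. The isometry $e^{it\omega}\mapsto Y_t$ assigns to it a real Gaussian variable $Y(f)$ of variance $\|f\|^2$, which is observed if $f\in\cT_N$. We write $fY$ for the process $\{Y(fe^{it\omega})\}_t$. If $|u|\equiv1$, then $uY$ has the same law as $Y$, whatever $F$ is.

Let $S$ be the support of $F$, viewed as a subset of the unit circle, and suppose that its logarithmic capacity is positive. Its equilibrium measure $\nu$ is the probability measure on $S$ of least logarithmic energy. It is symmetric and has no atoms. The Green function, in the frequency variable, is
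\begin{equation}\label{eq:g}
g(\zeta)=\int\log\Bigl|2\sin\frac{\zeta-t}{2}\Bigr|^2\nu(dt)-2\log\operatorname{cap}S .
\end{equation}
Equivalently, $g(\zeta)=2G(e^{i\zeta})+\im\zeta$, where $G\ge0$ is the usual Green function with pole at infinity. The Bernstein--Walsh inequality \cite[Theorem 5.5.7]{ransford} becomes
\begin{equation}\label{eq:bw}
|P(\zeta)|\le e^{dg(\zeta)}\sup_S|P|,\qquad P\in\cT_d .
\end{equation}

\begin{assumption}\label{asp}
$S$ has positive capacity, and for some $A\ge1$,
\begin{enumerate}[{\rm (i)}]
\item $F([x-r,x+r])\ge A^{-1}r^A\gamma(0)$ for $x\in S$ and $0<r\le1$;
\item $g(\zeta)\le A\dist(\zeta,S)^{1/A}$ whenever $\dist(\zeta,S)\le1$.
\end{enumerate}
\end{assumption}

Condition (ii) holds for every uniformly perfect set \cite{lithner}, in particular for finite unions of arcs and for self-similar Cantor sets. Thus ARMA, fractional, flat band-limited and self-similar singular spectra are covered. The assumption survives the addition of any finite symmetric measure on $S$, including spectral lines, with a larger $A$.

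Divide $\T$ into consecutive half-open arcs $B_1,\dots,B_n$ with $\nu(B_k)=1/n$, in any way, and define
\[
V_n=\gamma(0)^{-2}\sum_{k=1}^nF(B_k)^2\ \in[1/n,1].
\]
We shall see that $\sqrt{V_n}$ is the rate of estimation.

\section{Estimation of $\lambda_p$ by phase averaging}

Put $L=\lceil(\log n)^2\rceil$, $m=\lfloor N/L^4\rfloor$ and $\eta_j=2\pi2^{-j}$ for $1\le j\le L$. Let $\cZ$ be the set of points $\theta+i\eta_j$ with $\theta\in\eta_L\Z$ modulo $2\pi$. Let $\cP\subset\cZ$ consist of those with $\theta\in\eta_j\Z$. The estimator is built in four steps.

\medskip\noindent\emph{Step 1: the Green function.}
For a real sequence $y$, let $H(y)$ be the matrix with entries $(y_{j-k}+y_{k-j})/2$ for $|j|,|k|\le m$. With $e_\zeta=(e^{ij\zeta})_{|j|\le m}$, define
\[
\Gamma(\zeta;y)=\tfrac12\log\bigl|y_0\,e_\zeta^*H(y)^{-1}e_\zeta\bigr|,\qquad
r(\zeta;y)=\min\{m,(\Gamma(\zeta;y)-110L)_+\},
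\]
and set $\Gamma=0$ where the formula is undefined. Only $y_{-2m},\dots,y_{2m}$ are used. The statistic $\Gamma(\zeta;Y)$ estimates $mg(\zeta)$.

\medskip\noindent\emph{Step 2: the support.}
Let $\hat S$ be the union of the arcs $[\theta-\eta_L,\theta+\eta_L]$ over those $\theta\in\eta_L\Z$ with $\Gamma(\theta+i\eta_L;Y)\le8L$. For a continuous filter $f$, let $\tilde f$ be its best uniform approximation on $\hat S$ from $\cT_{\lfloor N/2\rfloor}$, and let $\tilde f=0$ if $\hat S$ is empty. The best approximation is unique and $\hat S$ is symmetric, so $\tilde f$ is again a filter.

\medskip\noindent\emph{Step 3: the walk.}
For $\zeta=\theta+i\eta\in\cP$ put
\[
\beta_\zeta(\omega)=\frac{\cosh\eta-1}{\cosh\eta-\cos(\omega-\theta)},\qquad
\psi_\zeta(\omega)=\beta_\zeta(\omega)-\beta_\zeta(-\omega).
\]
The \emph{moves} are the unimodular filters $e^{\pm i\omega}$ and $e^{\pm i\psi_\zeta}$, $\zeta\in\cP$. Independently of $Y$ and of one another, the moves receive Poisson clocks of rate $m$, whose rings carry independent marks uniform on $[0,m]$.

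Start from $u=1$. When the clock of a move $v$ rings, we propose to replace $u$ by $vu$. The shifts $e^{\pm i\omega}$ are always accepted. The move $v=e^{\pm i\psi_\zeta}$ is accepted if the mark is less than
\begin{equation}\label{eq:acc}
\min\{r(\zeta;\tilde uY),\ r(\zeta;\widetilde{vu}\,Y)\}.
\end{equation}
Let $U$ be the state at an independent exponential time $\tau$ of mean one.

\medskip\noindent\emph{Step 4: averaging.}
Let $\chi_{\theta,\eta}$ be the Poisson integral of $\ind_{[-\theta,\theta]}$ at radius $e^{-\eta}$. For $\theta\in\eta_L\Z\cap[0,\pi]$ put $\chi_\theta=\chi_{\theta,\hat\eta}$, where $\hat\eta$ is the smallest $\eta_j$ with $r(\theta+i\eta_j;Y)>0$, or $\eta_1$ if there is none. Define
\[
\hat\Phi(\theta)=E\bigl[\,Y(\tilde U)\,Y(\tilde U\tilde\chi_\theta)\bigm|Y_{-N},\dots,Y_N\bigr],
\]
the expectation being over the clocks, the marks and $\tau$. Extend $\hat\Phi$ to a right continuous step function, and set
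\[
\hat\lambda_p=\inf\{\theta\in[0,\pi];\ \hat\Phi(\theta)\ge p\,\hat\Phi(\pi)\}.
\]

All filters applied to $Y$ belong to $\cT_N$. The estimator therefore depends only on the observations, and it involves neither $S$ nor $A$.

\begin{theorem}\label{thm:up}
Suppose Assumption \ref{asp} holds, and let $\delta_n=(\log n)^8\sqrt{V_n}$. For $n\ge n_0(A)$, with probability at least $1-C/\log n$,
\[
\sup_{0\le\theta\le\pi}|\hat\Phi(\theta)-\Phi(\theta)|\le\delta_n\gamma(0)
\qquad\text{and}\qquad
\lambda_{p-2\delta_n}\le\hat\lambda_p\le\lambda_{p+2\delta_n}\quad\text{for all }0<p<1 .
\]
\end{theorem}

If $F/\gamma(0)$ has a density $f$ with respect to $\nu$, then $V_n\le n^{-1}\int f^2d\nu$. Hence the rate $n^{-1/2}$ holds, up to logarithms, as soon as $F$ has a square integrable density with respect to the equilibrium measure of its support. This measure may be singular.

\section{Hypotheses testing and lower bounds}

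We next show that Theorem \ref{thm:up} cannot be improved, apart from logarithms, near any single spectrum. Call two spectral measures $F_-,F_+$ an \emph{indistinguishable pair at $F$} if $F/2\le F_\pm\le3F/2$ and the two laws of $(Y_{-N},\dots,Y_N)$ are within total variation distance $1/2$. Every test between them has error probabilities summing to at least $1/2$. Both measures have support $S$, satisfy Assumption \ref{asp} with $3A$, and have the same $V_n$ as $F$ up to a factor $9$.

\begin{theorem}\label{thm:low}
Suppose Assumption \ref{asp} holds. There is $c>0$ such that the following is true for $n\ge n_0(A)$ and $\delta=c\sqrt{V_n}/\log n$.
\begin{enumerate}[{\rm (i)}]
\item Some indistinguishable pair at $F$ satisfies $F_+(\T)-F_-(\T)\ge\delta\gamma(0)$.
\item For every $0<p<1$, with $p_*=\min(p,1-p)$, some indistinguishable pair at $F$ satisfies
\[
\lambda_p(F_-)\le\lambda_{p-p_*\delta}(F),\qquad\lambda_p(F_+)\ge\lambda_{p+p_*\delta}(F).
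\]
\end{enumerate}
\end{theorem}

In particular, under one of $F_\pm$, any estimator of $\lambda_p$ errs by at least $(\lambda_{p+p_*\delta}-\lambda_{p-p_*\delta})/2$ with probability at least $1/4$. This applies even to estimators that are told $F$.

\section{Examples}

If $S=\T$, the arcs $B_k$ have length $2\pi/n$. The variance of the sample variance is
\begin{equation}\label{eq:sv}
2\iint\Bigl(\frac{\sin(n(x-y)/2)}{n\sin((x-y)/2)}\Bigr)^2F(dx)F(dy),
\end{equation}
which is then of order $\gamma(0)^2V_n$. The theorems thus return the familiar rates for short and long memory.

For a singular example, let $a\ge6$, $T(x)=x^2-a$ and $b=(1+\sqrt{1+4a})/2$. The set $T^{-k}[-b,b]$ consists of $2^k$ intervals, coded by the signs of $x,T(x),\dots,T^{k-1}(x)$. These sets decrease to the Julia set $J$ of $T$. Put $S=\{\omega;\ 2b\cos\omega\in J\}$. Over each interval lie two symmetric \emph{arcs of generation $k$}. For $0<q<1$, let $F_q$ give each of the two arcs the mass $q^j(1-q)^{k-j}/2$, where $j$ is the number of plus signs.

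We compare $\hat\lambda_p$ with any solution $\check\lambda_p\in[0,\pi]$ of
\begin{equation}\label{eq:lw}
\frac1\pi\int_0^{\check\lambda_p}\sum_{|h|<n}w_h\hat\rho(h)\cos(h\omega)\,d\omega=p ,
\end{equation}
where $\hat\rho$ is the sample autocorrelation, $w_0=1$ and $|w_h|\le1$. This is the one-sided form of the first order condition for both estimators in \cite{liu}.

\begin{theorem}\label{thm:ex}
\begin{enumerate}[{\rm (i)}]
\item $F_q$ satisfies Assumption \ref{asp}, and $V_n\asymp n^{\log_2(q^2+(1-q)^2)}$ for every $a\ge6$.
\item Let $q=1/2$, $\epsilon>0$ and $\epsilon\log_2(2a)>2+2\epsilon$. With probability tending to one,
\[
\sup_{0<p<1}|\Phi(\hat\lambda_p)-p|\le2(\log n)^8n^{-1/2}.
\]
In contrast, for large $n$ and every nonzero sample, $|\Phi(\check\lambda_p)-p|\ge n^{-\epsilon}$ on a set of levels $p$ of Lebesgue measure at least $1/2$. Moreover, \eqref{eq:sv} is at least of order $n^{-\epsilon}$.
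\end{enumerate}
\end{theorem}

\begin{remark}
The results concern the information in an exact record; adding white noise makes $S=\T$. The estimator is not meant as a practical algorithm, and the powers of $\log n$ are not optimized. We do not know whether a single estimator can be locally optimal at all spectra outside Assumption \ref{asp}.
\end{remark}

\section{Proofs of Theorems}

By scale equivariance we take $\gamma(0)=1$. We write $V=V_n$ and assume that $n$ is large in terms of $A$. Note that $n^C=e^{o(L)}$ and $|\cZ|\le L2^L$, so that $n^C|\cZ|\le e^L$.

We first collect some facts on $g$. The identity $|\sin((x+ir)/2)|^2=\sin^2(x/2)+\sinh^2(r/2)$ shows that $g(\theta+ir)$ increases in $r\ge0$. Together with $g(\theta)\ge0$, it gives
\begin{equation}\label{eq:mass}
g(\theta+ir)\ge(\log2)\,\nu([\theta-r,\theta+r]).
\end{equation}
Also $g(-\theta+ir)=g(\theta+ir)\ge r$. Harnack's inequality in the upper half-plane yields
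\begin{equation}\label{eq:har}
g(\theta'+ir)\le3g(\theta+ir)\quad(|\theta-\theta'|\le r),\qquad
s^{-1}\le\frac{g(\theta+isr)}{g(\theta+ir)}\le s\quad(s\ge1).
\end{equation}
Hence $g\le C$ on $\cZ$. Put $\rho=(An)^{-A}$, so that $ng\le1$ within distance $\rho$ of $S$, and $\eta_L\le\rho/n$. An arc $I$ meets at most $n\nu(I)+2$ of the $B_k$. By the Cauchy--Schwarz inequality and \eqref{eq:mass},
\begin{equation}\label{eq:arc}
F(I)^2\le(n\nu(I)+2)V,\qquad\text{and}\qquad n\nu(I)\le2\ \text{ if }|I|\le\rho .
\end{equation}
Finally, let $K_d(\zeta)=\sup\{|P(\zeta)|^2;\ P\in\cT_d,\ \|P\|\le1\}$, the reciprocal of the Christoffel function.

\begin{lemma}\label{lem:poly}
\begin{enumerate}[{\rm (i)}]
\item $\sup_S|P|\le n^C\|P\|$ for $P\in\cT_N$.
\item For $d\ge1$ there is a real $P_d\in\cT_d$ such that $|P_d(\theta+ir)|$ increases in $r\ge0$ and $\bigl|\log|P_d(\zeta)|-dg(\zeta)\bigr|\le1.4L$ for $\im\zeta\ge\eta_L$.
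\item $|\frac12\log K_m(\zeta)-mg(\zeta)|\le3L$ for $\zeta\in\cZ$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Let $\sup_S|P|=|P(x)|=1$ with $x\in S$. By \eqref{eq:bw}, $|P|\le e$ on the disc of radius $\rho$ about $x$. Cauchy's estimate gives $|P|\ge1/2$ within $\rho/12$ of $x$. Now apply Assumption \ref{asp} (i).

(ii) Divide $\T$ into $2d$ arcs of equal $\nu$-mass, pick a point $t_k$ in each, and set
\[
P_d(\zeta)=(\operatorname{cap}S)^{-2d}\prod_{k=1}^{2d}2\sin\frac{\zeta-t_k}{2}.
\]
By \eqref{eq:g}, the error is at most the total variation on $\T$ of $t\mapsto\log|\sin((\zeta-t)/2)|$. This equals $2\log\coth(\im\zeta/2)\le2L\log2$.

(iii) The upper bound follows from (i) and \eqref{eq:bw}. For the lower bound use $P_m$, which satisfies $|P_m(x)|\le|P_m(x+i\eta_L)|\le e^{1+1.4L}$ on $S$.
\end{proof}

Let $\Sigma=(\gamma(j-k))_{|j|,|k|\le m}$, which is invertible because $S$ is infinite. Then $K_m(\zeta)=e_\zeta^*\Sigma^{-1}e_\zeta$. Put $W(y)=\Sigma^{-1/2}H(y)\Sigma^{-1/2}$, and let $w_\zeta$ be the unit vector in the direction of $\Sigma^{-1/2}e_\zeta$. We have
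\begin{equation}\label{eq:Gam}
2\Gamma(\zeta;y)=\log K_m(\zeta)+\log|y_0|+\log|w_\zeta^*W(y)^{-1}w_\zeta| .
\end{equation}
Call $y$ \emph{good} if
\[
e^{-4L}\le|y_0|\le n,\qquad\|W(y)^{-1}\|\le e^{4L},\qquad\min_{\zeta\in\cZ}|w_\zeta^*W(y)^{-1}w_\zeta|\ge e^{-4L}.
\]

\begin{lemma}\label{lem:good}
$Y$ is good with probability at least $1-e^{-3L}$. If $y$ is good, then $|\Gamma(\zeta;y)-mg(\zeta)|\le7L$ for all $\zeta\in\cZ$.
\end{lemma}

\begin{proof}
The second claim follows from \eqref{eq:Gam} and Lemma \ref{lem:poly} (iii).

The columns of $\Sigma^{-1/2}$ are the coefficient vectors of an orthonormal basis $\{p_j\}$ of $\cT_m$, and
\begin{equation}\label{eq:ent}
W(Y)_{jk}=Y(v_{jk}),\qquad v_{jk}=\re(p_j\bar p_k)\in\cT_{2m},\qquad\|v_{jk}\|\le n^C,
\end{equation}
by Lemma \ref{lem:poly} (i). Since $E[Y_0H(Y)]=\Sigma$, the matrix $W'=W(Y)-Y_0\,\mathrm{Id}$ is independent of $Y_0$. With probability at least $1-e^{-n}$ we have $|Y_0|\le n$ and $\|W'\|\le n^C$.

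Fix such a $W'$, with eigenvalues $b_j$, and fix $\zeta$. Then $w_\zeta^*W(Y)^{-1}w_\zeta=s(Y_0)$, where $s(z)=\sum_j\pi_j/(z+b_j)$ for a probability vector $(\pi_j)$. The points $-b_j$ cut $[-n,n]$ into at most $2m+2$ intervals, and $s'\le-n^{-C}$ on each. Hence
\[
\{z\in[-n,n];\ \min(|z|,\ \min_j|z+b_j|,\ |s(z)|)<e^{-4L}\}
\]
has Lebesgue measure at most $n^Ce^{-4L}$. As $Y_0$ is standard normal, a union bound over $\cZ$ completes the proof.
\end{proof}

Let $S^+=\{x\in\T;\ mg(x+i\eta_L)\le45L\}$, a symmetric nonrandom set. By Lemma \ref{lem:good} and \eqref{eq:har},
\begin{equation}\label{eq:sand}
S\subset\hat S\subset S^+\qquad\text{if $Y$ is good}.
\end{equation}
For good $y$ we also have
\begin{equation}\label{eq:rate}
r_0(\zeta):=\min\{m,(mg(\zeta)-117L)_+\}\ \le\ r(\zeta;y)\ \le\ mg(\zeta)\,\ind\{mg(\zeta)\ge100L\}.
\end{equation}
Call $u=\exp(ia_0\omega+i\sum_{\zeta\in\cP}a_\zeta\psi_\zeta)$ \emph{admissible} if its coefficients are integers with
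\[
|a_0|\le4mL,\qquad|a_\zeta|\le4Lmg(\zeta)\,\ind\{mg(\zeta)\ge100L\}.
\]

\begin{lemma}\label{lem:app}
Let $f$ be admissible, or let $f=\chi_{\theta,\eta}$ with $\theta+i\eta\in\cZ$ and $mg(\theta+i\eta)\ge100L$. Then $f$ is within $e^{-47L}$ of an element of $\cT_{\lfloor N/2\rfloor}$, uniformly on $S^+$.
\end{lemma}

\begin{proof}
Let $\zeta=\theta+i\eta$ with $\eta\ge\eta_L$, and let $d\le m$ satisfy $dg(\zeta)\ge100L$. By Lemma \ref{lem:poly} (ii), $|P_d/P_d(\zeta)|\le e^{-52L}$ on $S^+$. So the real trigonometric polynomial
\[
Q_{d,\zeta}=(1-P_d/P_d(\zeta))(1-P_d/P_d(\bar\zeta))\in\cT_{2d}
\]
is within $e^{-51L}$ of $1$ on $S^+$. It vanishes at $\zeta$ and $\bar\zeta$, and is therefore divisible by $\cosh\eta-\cos(\omega-\theta)$.

Summing the Fourier series of $\chi_{\theta,\eta}$ gives
\[
\chi_{\theta,\eta}(\omega)=\frac\theta\pi+\frac1{2\pi}\sum_\pm\int_\eta^\infty\frac{\sin(\theta\pm\omega)}{\cosh s-\cos(\theta\pm\omega)}\,ds .
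\]
The integrands are bounded by $1/\sinh s$, and $mg(\mp\theta+is)\ge100L$ for $s\ge\eta$. Multiplying them by $Q_{m,\mp\theta+is}$ produces an element of $\cT_{2m}$, with error at most $CLe^{-51L}$ on $S^+$.

Now let $u$ be admissible. For $k\ge0$ let $\phi_k=\sum a_\zeta\psi_\zeta$, the sum being over $\zeta$ with $2^k\le mg(\zeta)/(100L)<2^{k+1}$. Since $g\le C$ on $\cZ$, only $k$ with $2^k\le m$ occur. We have $\beta_\zeta(\omega)\le C\eta^2/(\eta^2+|\omega-\theta|^2)$, so $\sum_{\zeta\in\cP}\beta_\zeta\le CL$ and $|\phi_k|\le C2^kL^3$.

Take $d=\lceil m/2^k\rceil$ and replace each $\beta_\zeta$ in $\phi_k$ by $\beta_\zeta Q_{d,\zeta}$. This gives a real trigonometric polynomial of degree at most $4m/2^k$, within $e^{-49L}$ of $\phi_k$ on $S^+$. Substitute it into the Taylor polynomial of $z\mapsto e^{iz}$ of order $C'2^kL^3$, with $C'$ large. The result has degree at most $CmL^3$ and is within $2e^{-49L}$ of $e^{i\phi_k}$ on $S^+$. The product over $k$, multiplied by $e^{ia_0\omega}$, has the required accuracy. Its degree is at most $CmL^3\log n+4mL\le N/2$.
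\end{proof}

The next lemma shows that the moves separate frequencies according to their distance in $\nu$. Let $[x,y]$ be a shortest arc joining $x$ and $y$, and put
\[
D(x,y)=2m(1-\cos(x-y))+2\sum_{\zeta\in\cP}r_0(\zeta)\bigl\{1-\cos(\psi_\zeta(x)-\psi_\zeta(y))\bigr\}.
\]

\begin{lemma}\label{lem:sep}
We have $1+D(x,y)\ge cL^{-5}(1+n\nu([x,y]))$. Consequently,
\[
\iint\frac{F(dx)F(dy)}{1+D(x,y)}\le CL^5V\log n .
\]
\end{lemma}

\begin{proof}
Let $\delta=|x-y|$, and recall that $m\ge cn/L^4$. If $\delta\ge1$, the first term of $D$ suffices. If $\delta\le\rho$, use \eqref{eq:arc}.

Let $\rho<\delta<1$. One of the two points, say $x$, is at distance at least $\delta/2$ from $\{0,\pi\}$. Then both $y$ and $-x$ are at distance at least $\delta$ from $x$. For a small absolute constant $\kappa$, choose $\zeta=\theta+i\eta\in\cP$ with $\kappa\delta\le\eta<2\kappa\delta$ and $|\theta-x|\le\eta/2$. Then $\beta_\zeta(x)\ge4/5$, while $\beta_\zeta(-x)$ and $\beta_\zeta(y)$ are at most $1/10$. As $0\le\beta_\zeta\le1$, it follows that
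\[
3/5\le\psi_\zeta(x)-\psi_\zeta(y)\le2 .
\]
By \eqref{eq:har} and \eqref{eq:mass}, $g(\zeta)\ge cg(x+i\delta)\ge c\nu([x,y])$. Thus $D(x,y)\ge cm\nu([x,y])-CL$, which implies the first claim.

If $x\in B_j$ and $y\in B_k$, then $1+n\nu([x,y])\ge\max(1,|j-k|)$, with $|j-k|$ the cyclic distance. The second claim follows from $2F(B_j)F(B_k)\le F(B_j)^2+F(B_k)^2$.
\end{proof}

We now introduce the \emph{ideal walk}. It uses the same clocks and marks, but the tildes in \eqref{eq:acc} are omitted, so it depends on the whole path $Y$. Let $U^\circ$ be its state at time $\tau$. For bounded, real, even $\chi$ define
\[
X(\chi)=E\bigl[Y(U^\circ)Y(U^\circ\chi)\bigm|Y\bigr]-\int\chi\,dF .
\]
This is linear in $\chi$.

\begin{lemma}\label{lem:var}
In the ideal walk, $uY$ has the law of $Y$ when $u$ is the state before the $k$th ring, the proposal at the $k$th ring, or $U^\circ$. Moreover, $EX(\chi)^2\le\int\chi^2d\mu$ for a measure $\mu$, not depending on $\chi$, with $\mu(\T)\le CL^5V\log n$.
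\end{lemma}

\begin{proof}
The path $uY$ performs a Markov process with bounded generator
\[
\cG f(y)=\sum_vc_v(y)\{f(vy)-f(y)\}.
\]
Here $c_v=m$ for the shifts, and $c_v(y)=\min\{r(\zeta;y),r(\zeta;vy)\}$ for $v=e^{\pm i\psi_\zeta}$. Each move preserves the law $P$ of $Y$, and $c_v(y)=c_{\bar v}(vy)$. Hence $\cG$ is self-adjoint on $L^2(P)$, with Dirichlet form
\[
\cE(f)=\tfrac12\sum_vE\bigl[c_v(Y)\{f(vY)-f(Y)\}^2\bigr].
\]
Let $\Lambda\le e^L$ be the total rate of the clocks. One ring acts by the Markov operator $1+\cG/\Lambda$, and stopping at $\tau$ by the Markov operator $(1-\cG)^{-1}$. Both preserve $P$. The move proposed at a ring is independent of the current path, so the first claim follows.

Let $h(Y)=Y_0Y(\chi)-\int\chi\,dF$. Then $X(\chi)=f(Y)$ with $f=(1-\cG)^{-1}h$, and $(Ef^4)^{1/2}\le(Eh^4)^{1/2}\le C\|\chi\|^2$. Define $\cG_0$ and $\cE_0$ by replacing $r(\zeta;\cdot)$ with the constant $r_0(\zeta)$. By \eqref{eq:rate}, $c_v(Y)$ dominates the corresponding constant rate if $Y$ and $vY$ are good. Lemma \ref{lem:good} and the Cauchy--Schwarz inequality give
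\[
\cE_0(f)\le\cE(f)+\varepsilon,\qquad\varepsilon=C\Lambda e^{-3L/2}\|\chi\|^2\le\|\chi\|^2/n .
\]
Put $Z=Ef^2+\cE_0(f)$ and $Z_0=E[h\,(1-\cG_0)^{-1}h]$. Since $Ef^2+\cE(f)=E[hf]\le(Z_0Z)^{1/2}$, we get $Z\le(Z_0+Z)/2+\varepsilon$. Therefore
\[
Ef^2\le Z_0+2\varepsilon .
\]

It remains to compute $Z_0$. For a nonrandom unimodular filter $u$, the Gaussian fourth moment formula gives
\[
E[h(Y)h(uY)]=\iint u(x)\overline{u(y)}\,\{\chi(x)^2+\chi(x)\chi(y)\}\,F(dx)F(dy).
\]
The walk with constant rates is independent of $Y$, and the mean of $u(x)\overline{u(y)}$ at time $t$ is $e^{-tD(x,y)}$. Averaging over $\tau$ and using the symmetry of $D$, we find
\[
Z_0\le2\iint\frac{\chi(x)^2}{1+D(x,y)}\,F(dx)F(dy).
\]
Take $\mu(dx)=2\{n^{-1}+\int(1+D(x,y))^{-1}F(dy)\}F(dx)$ and apply Lemma \ref{lem:sep}.
\end{proof}

The ideal walk has no selection bias. We now show that the actual walk follows it.

\begin{lemma}\label{lem:coup}
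With probability at least $1-1/n$, the path $Y$ is good and
\[
\Bigl|\hat\Phi(\theta)-\int\chi_\theta\,dF-X(\chi_\theta)\Bigr|\le1/n\qquad\text{for all }\theta\in\eta_L\Z\cap[0,\pi].
\]
\end{lemma}

\begin{proof}
Let $\mathcal F$ consist of the filters $u$, $uv_{jk}$ and $u\chi_{\theta,\eta}$, where $u$ is admissible, $v_{jk}$ is as in \eqref{eq:ent}, and $\theta+i\eta\in\cZ$ with $0\le\theta\le\pi$. This is a nonrandom family with at most $\exp(e^L)$ members. Let $\Pi$ be the orthogonal projection of $L^2(F)$ onto $\cT_N$. By Gaussian and chi-squared tail bounds, with probability at least $1-e^{-n}$,
\[
|Y(f-\Pi f)|\le e^L\|f-\Pi f\|\quad(f\in\mathcal F),\qquad|Y(Q)|\le n\|Q\|\quad(\text{all filters }Q\in\cT_N).
\]
Let $\Omega$ be the event that these bounds hold and $Y$ is good. On $\Omega$,
\begin{equation}\label{eq:tr}
|Y(f)-Y(Q)|\le2e^L\|f-Q\|
\end{equation}
simultaneously for all $f\in\mathcal F$ and all filters $Q\in\cT_N$, including those chosen from the data.

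Suppose $\Omega$ holds and $u$ is admissible. By \eqref{eq:sand} and Lemma \ref{lem:app}, $|u-\tilde u|\le e^{-47L}$ on $S$. By \eqref{eq:ent} and \eqref{eq:tr}, both $|Y(u)-Y(\tilde u)|$ and $\|W(uY)-W(\tilde uY)\|$ are at most $e^{-45L}$. If moreover $uY$ is good, the inverses of these matrices differ by at most $2e^{-37L}$. Then \eqref{eq:Gam} gives
\begin{equation}\label{eq:close}
|r(\zeta;uY)-r(\zeta;\tilde uY)|\le e^{-30L}\qquad(\zeta\in\cZ).
\end{equation}

Consider the ideal walk. We have $\tau\le L$ except with probability $e^{-L}$. The expected number of rings before $\tau$ is $\Lambda$, and the ring times are independent of $Y$ and of the sequence of moves and marks. By Lemmas \ref{lem:good} and \ref{lem:var}, all paths visited or proposed before $\tau$ are good, except with probability $(2\Lambda+1)e^{-3L}$.

In that case, by \eqref{eq:rate}, a move at $\zeta$ is accepted only if $mg(\zeta)\ge100L$ and the mark is below $mg(\zeta)$. The number of such rings up to time $L$ is Poisson with mean at most $2Lmg(\zeta)$, and the number of shifts is Poisson with mean $2mL$. These counts are below $3Lmg(\zeta)$ and $3mL$, simultaneously for all such $\zeta$, except with probability $e^{-cL^2}$. Then all visited states are admissible, and so are all proposals at points $\zeta$ with $mg(\zeta)\ge100L$.

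On $\Omega$, suppose that the two walks agree just before a ring at $\zeta$, and that the properties just listed have held so far, including for the present proposal. If $mg(\zeta)<100L$, the ideal acceptance threshold is zero, and \eqref{eq:acc} is at most $e^{-30L}$ by \eqref{eq:close} for the current state. Otherwise \eqref{eq:close} applies to both the current state and the proposal. In either case the mark falls between the two thresholds with conditional probability at most $e^{-30L}$. Summing over the rings,
\[
P\bigl(\Omega\cap\{U\ne U^\circ\text{ or $U^\circ$ is not admissible}\}\bigr)\le2e^{-L}.
\]

On $\Omega$ we have $r(\theta+i\eta_1;Y)>0$, because $g(\theta+i\eta_1)\ge\pi$. Hence $mg(\theta+i\hat\eta)\ge100L$, and Lemma \ref{lem:app} applies to every $\chi_\theta$. If $U=U^\circ$ is admissible, then \eqref{eq:tr} gives
\[
\Delta:=\max_\theta\bigl|Y(\tilde U)Y(\tilde U\tilde\chi_\theta)-Y(U^\circ)Y(U^\circ\chi_\theta)\bigr|\le e^{-40L}.
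\]
Everywhere on $\Omega$, the first product is at most $8n^2$ in absolute value, since $|\tilde U|,|\tilde\chi_\theta|\le2$ on $\hat S\supset S$. The maximum of $|Y(U^\circ)Y(U^\circ\chi_{\theta,\eta})|$ over $\cZ$ has second moment at most $CL^2$, since $U^\circ Y$ has the law of $Y$. Thus $E[\ind_\Omega\Delta]\le e^{-L/3}$. Markov's inequality for $\ind_\Omega E[\Delta\mid Y]$ finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:up}]
We first bound the stochastic term. Bisect $[0,\pi]$ successively $3L$ times, and symmetrize the pieces about $0$. For $s>0$ in the finest grid, $[-s,s]$ is a disjoint union of at most one piece from each generation. Lemma \ref{lem:var} and the Cauchy--Schwarz inequality give
\[
E\max_sX(\ind_{[-s,s]})^2\le(3L+1)^2\mu(\T).
\]
For $\theta+i\eta\in\cZ$, the function $\chi_{\theta,\eta}$ takes values in $[0,1]$, decreases in $|\omega|$, and is $C2^L$-Lipschitz. It is therefore uniformly within $C2^{-2L}$ of a combination of these indicators with nonnegative weights of sum at most one. Applying Lemma \ref{lem:var} to the at most $L2^L$ remainders, we obtain
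\begin{equation}\label{eq:max}
E\max_{\theta,\eta}X(\chi_{\theta,\eta})^2\le CL^2\mu(\T)\le C(\log n)^{15}V .
\end{equation}

Next we bound the smoothing error when $Y$ is good. We have
\[
|\chi_\theta(\omega)-\ind_{[-\theta,\theta]}(\omega)|\le\frac{C\hat\eta}{\hat\eta+\dist(\omega,\{\pm\theta\})}.
\]
If $\hat\eta=\eta_L$, then \eqref{eq:arc} gives $|\int\chi_\theta\,dF-\Phi(\theta)|\le C\sqrt V+C\eta_L/\rho\le C\sqrt V$. Otherwise $mg(\theta+i\hat\eta/2)\le117L$, by the minimality of $\hat\eta$ and \eqref{eq:rate}. By \eqref{eq:mass} and \eqref{eq:har}, the arc of radius $2^j\hat\eta$ about $\theta$ has $\nu$-mass at most $C2^jL^5/n$. By \eqref{eq:arc},
\[
\Bigl|\int\chi_\theta\,dF-\Phi(\theta)\Bigr|\le C\sum_{j\ge0}2^{-j}(2^jL^5V)^{1/2}\le C(\log n)^5\sqrt V .
\]
Between neighboring grid points, $\Phi$ changes by at most $C\sqrt V$, again by \eqref{eq:arc}. Lemma \ref{lem:coup}, \eqref{eq:max} and Chebyshev's inequality now give the bound on $\hat\Phi-\Phi$.

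On that event, $\Phi(\theta)\ge p+2\delta_n$ implies $\hat\Phi(\theta)\ge p\hat\Phi(\pi)$, and $\Phi(\theta)<p-2\delta_n$ implies $\hat\Phi(\theta)<p\hat\Phi(\pi)$. This proves the bounds on $\hat\lambda_p$.
\end{proof}

For Theorem \ref{thm:low} we need to know that each arc $B_k$ carries few degrees of freedom.

\begin{lemma}\label{lem:lev}
$\int_{B_k}K_N\,dF\le C(\log n)^2$ for every $k$.
\end{lemma}

\begin{proof}
For an arc $I$, the integral $\int_IK_N\,dF$ is the trace of the form $\int_I|P|^2dF$ on the $n$-dimensional space $(\cT_N,\|\cdot\|)$. Its eigenvalues lie in $[0,1]$. If the form is at most $\|P\|^2/n$ on a subspace of codimension at most $q$, the trace is at most $q+1$.

Split $B_k$ into two end arcs of length at most $\rho/2$, and at most $C\log n$ arcs whose concentric doubles lie in $B_k$. It suffices to find such a subspace with $q\le C\log n$ for each piece $I$. Let $\|P\|=1$.

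Suppose an end arc meets $S$ at $x$. By Lemma \ref{lem:poly} (i) and \eqref{eq:bw}, $|P|\le n^C$ on the disc of radius $\rho$ about $x$. If $P$ vanishes to order $q$ at $x$, Schwarz's lemma gives $|P|\le n^C2^{-q}$ on the arc.

For any other piece $I$, consider the open disc whose diameter is the double of $I$. There we can write $Ng=\re\Psi+R$, where $\Psi$ is holomorphic and
\[
R(\zeta)=N\int_{B_k}\log\Bigl|2\sin\frac{\zeta-t}2\Bigr|^2\nu(dt)\le C .
\]
Hence $|Pe^{-\Psi}|\le n^C$ on the disc. Let $x\in S\cap I$. The integrand in \eqref{eq:g} increases with $\im\zeta\ge0$, so $R(x+i\rho)-R(x)\le Ng(x+i\rho)\le1$. Also $R(x+i\rho)\ge-C\log n$. As $g(x)=0$, we get $|e^{\Psi(x)}|=e^{-R(x)}\le n^C$. If $P$ vanishes to order $q$ at the center of $I$, Schwarz's lemma for $Pe^{-\Psi}$ gives $|P|\le n^C2^{-q}$ on $S\cap I$.

In both cases a sufficiently large multiple of $\log n$ serves as $q$.
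\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:low}]
Let $w=F(B_k)$ on $B_k$, and $\phi(\omega)=\delta V^{-1}\{w(\omega)+w(-\omega)\}$. Then $\int\phi\,dF=2\delta$ and $0\le\phi\le2\delta/\sqrt V\le1/2$. The function $K_N$ is even on $\T$, so Lemma \ref{lem:lev} gives
\[
\int\phi^2K_N\,dF\le C\delta^2V^{-1}(\log n)^2\le1/4
\]
if $c$ is small.

For an even function $s$ with $|s|\le1$, put $F_s=(1+s\phi)F$. The eigenvalues of its covariance matrix relative to that of $F$ are $1+b_j$, where $b_j$ are the eigenvalues of multiplication by $s\phi$ compressed to $\cT_N$. Thus $|b_j|\le1/2$ and $\sum b_j^2\le\int\phi^2K_N\,dF$. The Kullback--Leibler divergence of the sample law under $F_s$ from that under $F$ is
\[
\tfrac12\sum_j\{b_j-\log(1+b_j)\}\le\tfrac12\sum_jb_j^2\le1/8 .
\]
By Pinsker's inequality, the total variation distance is at most $1/4$. Any two measures $F_s$ thus form an indistinguishable pair. The choice $s=\pm1$ proves (i).

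For (ii), let $\theta=\lambda_{p+p_*\delta}$ and $f=\ind_{(-\theta,\theta)}-p$. Then $\int f\,dF\le p_*\delta$ and $|f|\ge p_*$. With $s=-\operatorname{sign}f$ we get $\int f\,dF_s\le p_*\delta-2p_*\delta<0$, so $\lambda_p(F_s)\ge\theta$. Similarly, let $\theta=\lambda_{p-p_*\delta}$, $f=\ind_{[-\theta,\theta]}-p$ and $s=\operatorname{sign}f$. Then $\int f\,dF_s>0$, so $\lambda_p(F_s)\le\theta$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:ex}]
(i) The equilibrium measure of $J$ gives mass $2^{-k}$ to each interval of $T^{-k}[-b,b]$ \cite{brolin}. The Green function $G_J$ vanishes on $J$ and is H\"older continuous \cite[Chapter VIII]{cg}. Since
\[
|2\cos\zeta-2\cos t|=\Bigl|2\sin\frac{\zeta-t}2\Bigr|\,\Bigl|2\sin\frac{\zeta+t}2\Bigr|,
\]
the symmetric lift of this measure has constant potential on $S$. It therefore equals $\nu$, so $\nu=F_{1/2}$ and $g(\zeta)=G_J(2b\cos\zeta)$. This gives Assumption \ref{asp} (ii).

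On $T^{-1}[-b,b]$ we have $|T'|\ge2\sqrt{a-b}\ge\sqrt{2a}$. The arcs of generation $k$ thus have length at most $2(2a)^{-k/2}$, and their mass is at least $\min(q,1-q)^k/2$. This gives Assumption \ref{asp} (i). If $2^{k+1}\le n<2^{k+2}$, each arc of generation $k$ meets boundedly many $B_j$, and conversely. Hence $V_n\asymp(q^2+(1-q)^2)^k$.

(ii) Here $V_n=1/n$ and $\Phi$ is continuous, so the first claim follows from Theorem \ref{thm:up}.

Let $k$ be the largest integer with $2^{k+4}\le n^\epsilon$. The left side of \eqref{eq:lw} is an $n$-Lipschitz function of $\check\lambda_p$. So the levels $p$ for which $\check\lambda_p$ lies in an arc of generation $k$ are contained in a set of measure at most $2n2^k(2a)^{-k/2}$. This tends to zero by the choice of $a$. Off these arcs, $\Phi$ takes at most $2^k+1$ values, and the levels within $n^{-\epsilon}$ of one of them have measure at most $1/4$. This proves the second claim.

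Finally, for large $n$ the $2^{k+1}$ arcs of generation $k$ are shorter than $1/n$, and each has mass $2^{-k-1}$. The integrand of \eqref{eq:sv} is at least $1/2$ when $x$ and $y$ lie in the same arc. Hence \eqref{eq:sv} is at least $2^{-k-1}\ge n^{-\epsilon}$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{bgt} N.~M. Babayan, M.~S. Ginovyan and M.~S. Taqqu. Extensions of Rosenblatt's results on the asymptotic behavior of the prediction error for deterministic stationary sequences. {\em Journal of Time Series Analysis}, 42:622--652, 2021.

\bibitem{bks} A. Borichev, A. Kononova and M. Sodin. Notes on the Szeg\H{o} minimum problem. II. Singular measures. arXiv:1902.00872, 2019.

\bibitem{brolin} H. Brolin. Invariant sets under iteration of rational functions. {\em Arkiv f\"or Matematik}, 6:103--144, 1965.

\bibitem{capon} J. Capon. High-resolution frequency-wavenumber spectrum analysis. {\em Proceedings of the IEEE}, 57:1408--1418, 1969.

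\bibitem{cg} L. Carleson and T.~W. Gamelin. {\em Complex Dynamics}. Springer, 1993.

\bibitem{gin} M.~S. Ginovyan. Asymptotic behavior of the variance of the BLUE for the mean of stationary processes. arXiv:2604.17705, 2026.

\bibitem{gt} M.~S. Ginovyan and M.~S. Taqqu. Limit theorems for Toeplitz-type quadratic functionals of stationary processes and applications. {\em Probability Surveys}, 19, 2022.

\bibitem{gr} U. Grenander and M. Rosenblatt. Statistical spectral analysis of time series arising from stationary stochastic processes. {\em The Annals of Mathematical Statistics}, 24:537--558, 1953.

\bibitem{hi} R.~Z. Hasminskii and I.~A. Ibragimov. Asymptotically efficient nonparametric estimation of functionals of a spectral density function. {\em Probability Theory and Related Fields}, 73:447--461, 1986.

\bibitem{ibr} I.~A. Ibragimov. On estimation of the spectral function of a stationary Gaussian process. {\em Theory of Probability and its Applications}, 8:366--401, 1963.

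\bibitem{kv} C. Kipnis and S.~R.~S. Varadhan. Central limit theorem for additive functionals of reversible Markov processes and applications to simple exclusions. {\em Communications in Mathematical Physics}, 104:1--19, 1986.

\bibitem{lithner} J. Lithner. Comparing two versions of Markov's inequality on compact sets. {\em Journal of Approximation Theory}, 77:202--211, 1994.

\bibitem{liu} Y. Liu. Quantile tests in frequency domain for sinusoid models. arXiv:1605.03352, 2016.

\bibitem{met} N. Metropolis, A.~W. Rosenbluth, M.~N. Rosenbluth, A.~H. Teller and E. Teller. Equation of state calculations by fast computing machines. {\em The Journal of Chemical Physics}, 21:1087--1092, 1953.

\bibitem{peskun} P.~H. Peskun. Optimum Monte-Carlo sampling using Markov chains. {\em Biometrika}, 60:607--612, 1973.

\bibitem{ransford} T. Ransford. {\em Potential Theory in the Complex Plane}. Cambridge University Press, 1995.

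\bibitem{ros} M. Rosenblatt. Some purely deterministic processes. {\em Journal of Mathematics and Mechanics}, 6:801--810, 1957.

\bibitem{st} H. Stahl and V. Totik. {\em General Orthogonal Polynomials}. Cambridge University Press, 1992.

\bibitem{theiler} J. Theiler, S. Eubank, A. Longtin, B. Galdrikian and J.~D. Farmer. Testing for nonlinearity in time series: the method of surrogate data. {\em Physica D}, 58:77--94, 1992.

\bibitem{tsang} M. Tsang. Unified theory of classical and quantum semiparametric efficiency. arXiv:2607.21524, 2026.

\bibitem{wegner} F. Wegner. Bounds on the density of states in disordered systems. {\em Zeitschrift f\"ur Physik B}, 44:9--15, 1981.

\end{thebibliography}
\end{document}
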